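# A Short Proof of Privacy for Employment Counts Combining Individual and Employer Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haney, Machanavajjhala, Kutzbach, Graham, Abowd and Vilhuber showed that their Log-Laplace algorithm releases an employment count while hiding both additive and multiplicative changes to a workforce. Their proof computes a separate likelihood ratio for each kind of change. We replace both computations by one linear inequality, which gives privacy parameter $\epsilon/2$ in place of $\epsilon$. As in the original, the result concerns a single query that reads no private workplace attribute. We require neighboring workforces to be close in both directions, which includes all pairs treated in the original proof. We also give direct proofs for their two other algorithms, with noise scaled to a smooth bound on local sensitivity. Smooth Gamma has its stated guarantee. Smooth Laplace has its stated guarantee when $\ln(1/\delta)\ge(\epsilon/2)e^{\epsilon/4}$, but not for all parameters.

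## 1 Introduction

This paper simplifies the privacy analysis of the algorithms that Haney et al. [6] designed for tabulating linked employer-employee data. Such tables must protect workers, whose presence changes a count by one. They must also protect establishments, whose employment should stay uncertain within a factor $1+\alpha$. Haney et al. express both requirements as a Blowfish policy [7]. Their main privacy theorem [6, Theorem 5.1] states that the policy is met by adding Laplace noise to $\ln(n+\gamma)$. Here $n$ is the count, $\Delta$ is the number of workers to be hidden, and $\gamma=\Delta/\alpha$.

The proof in [6] splits off the contribution of one establishment. It then bounds the likelihood ratio twice, for the largest multiplicative step and for the largest additive step. The algorithm reappears in [5], and later work adds Gaussian noise after a transformation. Finley et al. [3] use concavity to locate the worst case of a bounded additive change. Webb et al. [10] define neighbors through the transformation and show that adding other contributions cannot increase the transformed distance. Fitzsimons [4] computes the exact loss of the shifted logarithm for unit changes.

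Our proof does not need to locate a worst case. A count that grows by a factor $1+\alpha$ *or* by $\Delta$ is at most $(1+\alpha)n+\Delta$, and the offset pays for both changes at once:

$$(1+\alpha)n+\Delta+\gamma=(1+\alpha)(n+\gamma).$$

What remains is the standard Laplace argument of Dwork et al. [2]. The plan of bounding the sensitivity of a logarithm is already suggested in [6], and the original proof is not long. Our contribution is to carry out that plan in a single step.

The other two algorithms of [6] rely on the admissible distributions of Nissim et al. [9], whose constants have since been sharpened [1, 11]. We compare output densities directly, as is done in [1, 8, 11]. We therefore neither use nor reprove the general admissibility theorem [6, Theorem 5.4]. For a single marginal query and the policy of Section 3, we:

- Prove that Log-Laplace is private with parameter $\epsilon/2$, for all $\epsilon,\alpha>0$ and $\Delta\ge1$ (Theorem 4.1). The whole proof is Appendix A, and it relies on no other result.
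- Prove that Smooth Gamma, scaled to a smooth bound, is private with its original constants, using the triangle inequality for the $L_4$ norm (Theorem 4.3).
- Prove that Smooth Laplace, scaled to a smooth bound, is $(\epsilon,\delta)$-private when $\ln(1/\delta)\ge(\epsilon/2)e^{\epsilon/4}$, and show that some restriction is necessary (Theorem 4.4 and Lemma 4.5).

**Organization** Section 2 fixes notation and Section 3 gives the policy. Section 4 states the algorithms and their guarantees. The proofs are in the appendices.

## 2 Preliminaries

**Database and Queries** A database $D$ has one row $(S,P,NP)$ per establishment. The workforce $S$ is a finite set of workers, of any size. The vectors $P$ and $NP$ hold the establishment's private and public attributes. Each worker has attributes in a domain $\mathcal T$, and $h(S)[v]$ is the number of workers in $S$ with attributes $v$.

**Definition 2.1 (Marginal Query)** *A query $q$ consists of a condition on public attributes and a set $\Phi\subseteq\mathcal T$. An establishment contributes $\sum_{v\in\Phi}h(S)[v]$ if it meets the condition, and $0$ otherwise. The answer $q(D)$ is the sum of the contributions.*

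This covers every query allowed in [6, Section 5]. We fix one query and write $n=q(D)$ and $n'=q(D')$.

**Noise** The distribution $Lap(\lambda)$ has density $e^{-|t|/\lambda}/(2\lambda)$. All noise variables are independent. We write $y_+=\max(y,0)$.

## 3 Privacy Policy for Employment Counts

### 3.1 Blowfish Privacy

Fix $\alpha>0$ and $\Delta\ge1$. Write $S\to S'$ if

$$|S'\setminus S|\le\Delta\qquad\text{or}\qquad h(S')[v]\le(1+\alpha)\,h(S)[v]\ \text{ for all }v\in\mathcal T. \tag{1}$$

**Definition 3.1 (Neighbors)** *The policy graph $G$ joins $(S,P,NP)$ and $(S',P',NP)$ when $S\to S'$ and $S'\to S$. Two databases are neighbors if one is obtained from the other by moving one row along an edge of $G$.*

**Definition 3.2 (Blowfish Privacy [6, 7])** *An algorithm $\mathcal M$ is $(\epsilon,\delta,G)$-Blowfish private if, for all neighbors $D,D'$ and all measurable $A$,*

$$\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta.$$

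*We omit $\delta$ when it is zero.*

### 3.2 Relation to the Original Policy

In [6] the growth condition is written in one direction only, with a step of one worker, and the proof takes $S\subseteq S'$. For such a pair, $S'\to S$ holds automatically because $S\setminus S'$ is empty. So $G$ contains all of these edges, as well as the edges that change only $P$. It also contains pairs of workforces that are not nested.

Some such reading is necessary. If one direction sufficed with no nesting, every workforce would be adjacent to the empty one, and the original theorem would be false (see Section 4.1).

## 4 Algorithms

The three algorithms below are those of [6], with the same numbering and constants. Throughout, $\epsilon>0$.

### 4.1 Log-Laplace Algorithm

> **Algorithm 1** Log-Laplace
>
> Let $\gamma=\Delta/\alpha$ and $\lambda=2\ln(1+\alpha)/\epsilon$.
>
> Draw $\eta\sim Lap(\lambda)$ and output $\tilde n=e^{\ln(n+\gamma)+\eta}-\gamma$.

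**Theorem 4.1** *For every marginal query, all $\epsilon,\alpha>0$ and all $\Delta\ge1$, Algorithm 1 is $(\epsilon/2,G)$-Blowfish private. In particular, it is $(\epsilon,G)$-Blowfish private.*

**Discussion:** The guarantee claimed in [6] therefore holds with $\lambda$ halved. For integer $\Delta$ the constant $\epsilon/2$ is exact. Indeed,

$$\Pr[\tilde n\le0]=\tfrac12\left(1+n/\gamma\right)^{-1/\lambda},$$

which equals $1/2$ at $n=0$ and $e^{-\epsilon/2}/2$ at $n=\Delta$. This probability also tends to $0$ as $n$ grows, so no finite privacy parameter is possible if every workforce is adjacent to the empty one.

### 4.2 Algorithms Based on Smooth Sensitivity

**Definition 4.1 (Smooth Bound [9])** *Let $\beta>0$. A finite nonnegative function $s$ on databases is a $\beta$-smooth bound if, for all neighbors $D,D'$,*

$$|n-n'|\le s(D)\qquad\text{and}\qquad s(D')\le e^\beta s(D).$$

Let $LS(D)$ be the supremum of $|n-n'|$ over the neighbors $D'$ of $D$, and let $d$ be the path distance between databases under the neighbor relation. The *smooth sensitivity* [9] is

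$$S^*_\beta(D)=\sup_E e^{-\beta d(D,E)}LS(E).$$

Let $x(D)$ be the largest contribution of an establishment to $q(D)$.

**Lemma 4.2** *If $1+\alpha\le e^\beta$, then $s_0(D)=\max(\alpha x(D),\Delta)$ and $S^*_\beta$ are both $\beta$-smooth bounds, and $S^*_\beta\le s_0$.*

In [6] the next two algorithms assume $1+\alpha\le e^\beta$ and take $s=S^*_\beta$. We allow any $\beta$-smooth bound $s$.

> **Algorithm 2** Smooth Laplace, with $0<\delta<1$ and $\beta=\epsilon/(2\ln(1/\delta))$
>
> Draw $Z\sim Lap(1)$ and $W\sim Lap(1/\epsilon)$.
>
> Output $n+(2s(D)/\epsilon)Z+W$.

> **Algorithm 3** Smooth Gamma, with $\beta=\epsilon/4$
>
> Draw $Z$ with density proportional to $1/(1+z^4)$, and $W\sim Lap(1/\epsilon)$.
>
> Output $n+(16s(D)/\epsilon)Z+W$.

**Theorem 4.3** *With any $\beta$-smooth bound, Algorithm 3 is $(\epsilon,G)$-Blowfish private.*

**Theorem 4.4** *With any $\beta$-smooth bound, Algorithm 2 is $(\epsilon,\beta e^{\epsilon/4}\delta,G)$-Blowfish private. It is therefore $(\epsilon,\delta,G)$-Blowfish private whenever $\ln(1/\delta)\ge(\epsilon/2)e^{\epsilon/4}$, for example when $\epsilon\le4$ and $\delta\le1/250$.*

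The last condition is absent from [6], so here we prove less than is claimed there. The unrestricted claim is false.

**Lemma 4.5** *Let $\alpha=\Delta=1$, $\epsilon=12$ and $\delta=e^{-6/\ln2}$, so that $e^\beta=1+\alpha$. For the total employment query, Algorithm 2 is not $(\epsilon,\delta,G)$-Blowfish private with either $s=s_0$ or $s=S^*_\beta$.*

**Discussion:** Our proofs avoid two steps of [6] that need correction.

First, [6, Lemma 5.5] evaluates $S^*_\beta$ as $\alpha x(D)$, which overlooks the addition of a worker to a small establishment. The noise $W$ does not compensate. With that scale, Algorithm 3 has exponential tails at $n=0$ and polynomial tails at $n=1$, so it is not private. To our recollection, the replacement $\max(\alpha x(D),1)$ already appears in [5], and we do not claim it.

Second, [6, Lemma 5.6] asserts that dilating the Smooth Gamma noise by $e^{\epsilon/4}$ changes probabilities by a factor of at most $e^{\epsilon/2}$. Since $\Pr[Z>t]$ is asymptotic to a multiple of $t^{-3}$, the factor in fact approaches $e^{3\epsilon/4}$. The algorithm is still private because the shift costs at most $e^{\epsilon/4}$.

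Theorem 4.3 also follows from the sharper constants and unequal budget split stated in [11, Section 3.1], so only its proof is our contribution. The closest predecessor of Theorem 4.4 is [1, Theorem 34], whose proof starts from the same triangle inequality as ours.

## 5 Conclusions

With the offset $\Delta/\alpha$, worker protection and establishment protection both reduce to one bound on the ratio of shifted counts. This proves the Log-Laplace theorem in a few lines and shows that half the noise scale suffices. The underlying bound on one establishment's growth also supplies the scale for the smooth algorithms, each of which then needs a single comparison of densities.

## A Proof of Theorem 4.1

**Proof:** Let $D,D'$ be neighbors, and let $c,c'$ be the contributions of the establishment in which they differ. Its public attributes do not change, so (1) and $0\le c\le n$ give

$$n'-n=c'-c\le\max(\alpha c,\Delta)\le\alpha n+\Delta=\alpha(n+\gamma). \tag{2}$$

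Thus $n'+\gamma\le(1+\alpha)(n+\gamma)$, and the same holds with $D$ and $D'$ exchanged. So $\ell=\ln(n+\gamma)$ and $\ell'=\ln(n'+\gamma)$ differ by at most $\ln(1+\alpha)=\lambda\epsilon/2$. By the triangle inequality, for every real $t$,

$$\frac{e^{-|t-\ell|/\lambda}}{2\lambda}\le e^{\epsilon/2}\,\frac{e^{-|t-\ell'|/\lambda}}{2\lambda}.$$

Integrating over $\{t:e^t-\gamma\in A\}$ gives $\Pr[\mathcal M(D)\in A]\le e^{\epsilon/2}\Pr[\mathcal M(D')\in A]$. □

## B Proof of Lemma 4.2

**Proof:** Applying (2) from the neighbor with the smaller contribution gives

$$|n-n'|=|c-c'|\le\max(\alpha\min(c,c'),\Delta)\le s_0(D).$$

Hence $\alpha x(D')\le\alpha x(D)+\alpha s_0(D)\le(1+\alpha)s_0(D)$. Since also $\Delta\le s_0(D)$, we get $s_0(D')\le e^\beta s_0(D)$. So $s_0$ is a $\beta$-smooth bound.

Following a shortest path from $D$ to $E$ gives $LS(E)\le s_0(E)\le e^{\beta d(D,E)}s_0(D)$, so $S^*_\beta\le s_0$. Taking $E=D$ shows that $S^*_\beta\ge LS$. Finally, $d(D,E)\le d(D',E)+1$ gives $S^*_\beta(D')\le e^\beta S^*_\beta(D)$. □

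## C Proof of Theorem 4.3

Two reductions apply here and in Appendix D. We may omit $W$, because a bound for all sets $A$ can be applied to $A-W$ and averaged. We may also assume $s(D),s(D')>0$. Otherwise both vanish and $n=n'$, so the two output distributions coincide.

**Proof:** Let $\sigma=16s(D)/\epsilon$ and $N=\|(\sigma,t-n)\|_4$. The output density on $D$ is $p(t)=C\sigma^3/N^4$ for an absolute constant $C$. Define $\sigma',N',p'$ in the same way for $D'$, and put $r=\sigma'/\sigma\in[e^{-\epsilon/4},e^{\epsilon/4}]$.

Since $|n-n'|\le\epsilon\sigma/16\le\epsilon N/16$, the triangle inequality gives

$$N'\le\|(r\sigma,t-n)\|_4+|n-n'|\le\max(1,r)\,(1+\epsilon/16)\,N.$$

Therefore

$$\frac{p(t)}{p'(t)}=r^{-3}\left(\frac{N'}{N}\right)^4\le\max(r^{-3},r)\,e^{\epsilon/4}\le e^\epsilon.$$

Integrating $p\le e^\epsilon p'$ over $A$ completes the proof. □

## D Proof of Theorem 4.4

**Proof:** Let $L=\ln(1/\delta)$, so that $\epsilon/2=\beta L$. Put $\sigma=2s(D)/\epsilon$, $\sigma'=2s(D')/\epsilon$ and $\rho=\sigma/\sigma'\in[e^{-\beta},e^\beta]$.

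For an output $t$, let $u=|t-n|/\sigma$. Since $|n-n'|\le s(D')$, we have $|t-n'|/\sigma'\le\rho u+\epsilon/2$. The output densities $p,p'$ on $D,D'$ therefore satisfy

$$e^\epsilon p'(t)\ge\rho\,e^{\epsilon/2-(\rho-1)u}\,p(t).$$

Under $p$, the quantity $u$ is a standard exponential variable $U$. So for every $A$,

$$\int_A(p-e^\epsilon p')\le\mathbb E\left[\left(1-\rho\,e^{\epsilon/2-(\rho-1)U}\right)_+\right]. \tag{3}$$

If $\rho\le1$, the right side of (3) is at most

$$(1-e^{\epsilon/2-\beta})_+\le\beta(1-L)_+\le\beta e^{-L}=\beta\delta.$$

If $\rho>1$, put $\kappa=e^\beta-1\ge\rho-1$. The right side of (3) is then at most

$$\int_{\epsilon/(2\kappa)}^\infty\left(1-e^{\epsilon/2-\kappa u}\right)e^{-u}\,du=\frac{\kappa}{1+\kappa}\,e^{-\epsilon/(2\kappa)}\le\beta e^{\epsilon/4}\delta.$$

The last step uses $\kappa/(1+\kappa)=1-e^{-\beta}\le\beta$ and $1/\kappa=\frac12\coth(\beta/2)-\frac12\ge1/\beta-\frac12$.

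Finally, $\beta e^{\epsilon/4}\le1$ is equivalent to $L\ge(\epsilon/2)e^{\epsilon/4}$. This holds when $\epsilon\le4$ and $\delta\le1/250$, because $\ln250>2e$. □

## E Proof of Lemma 4.5

**Proof:** Let $D$ consist of one establishment with $2m$ workers, all with the same attributes. Let $D'$ keep $m\ge1$ of them. These databases are neighbors. Either workforce can be doubled in one step, so $LS=s_0$ on both, and Lemma 4.2 gives $S^*_\beta=s_0$ there. For either choice of $s$, we thus have $s(D)=2m$ and $s(D')=m$.

After division by $m$, the outputs are $2+Z/3+W/m$ and $1+Z/6+W/m$. Take $A=(13m/3,\infty)$. As $m\to\infty$,

$$\Pr[\mathcal M(D)\in A]-e^{12}\Pr[\mathcal M(D')\in A]\ \longrightarrow\ \Pr[Z>7]-e^{12}\Pr[Z>20]=\frac{e^{-7}-e^{-8}}2.$$

This limit exceeds $2.8\times10^{-4}$, whereas $\delta<1.8\times10^{-4}$. The privacy inequality therefore fails for all sufficiently large $m$. □
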